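\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]

\def\1{\mathbf{1}}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\UU{\mathbb{U}}
\def\RR{\mathbb{R}}
\def\FF{\mathcal{F}}
\def\dd{\,\mathrm{d}}

\begin{document}

\title{{\bf On Bayesian Estimation in Threshold Autoregressive Models: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chan and Kutoyants on the
Bayesian estimator of the threshold in a Gaussian TAR model: the estimator is
consistent, and its error multiplied by $n$ converges, in distribution and with
all moments, to a functional of a compound Poisson process. The observations
near the threshold are replaced by independent ones, and the tails of the
posterior are bounded by means of a one-step drift inequality. Neither the
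Ibragimov--Khasminskii theorem nor moment inequalities for mixing sequences are
used.
\end{abstract}

\section{Introduction}

Threshold autoregression (TAR) is one of the basic models of nonlinear time
series, see Tong \cite{To90}. Its likelihood is a step function of the
threshold, so estimation of this parameter is a singular problem. K.~S.~Chan
\cite{Ch93} showed that the least squares estimator converges at rate $n$ and
described its limit through a compound Poisson process. N.~H.~Chan and Kutoyants
\cite{CK} obtained the corresponding theorem for the Bayesian estimator,
including convergence of all moments.

The proof in \cite{CK} rests on Theorem 1.10.2 of Ibragimov and Khasminskii
\cite{IH81}. That theorem requires three properties of the normalized likelihood
ratio $Z_n(u)$: convergence of finite dimensional distributions, a bound on the
increments of $Z_n^{1/2}$, and decay of $\Ex Z_n^{1/2}(u)$ faster than any power
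of $|u|$. The last is the most laborious. It is checked separately for small and
large $u$, by the moment inequalities of Dedecker--Doukhan and Rosenthal.

The later treatments known to us keep this framework. Chigansky and Kutoyants
considered nonlinear regression functions \cite{ChK12} and correlated noise
\cite{ChK13}, and derived the compound Poisson limit by a blocking argument.
Chigansky and Klebaner \cite{ChKl} replaced the blocks by Tikhomirov's method,
and refer to \cite{ChK12} for the remaining steps.

The purpose of this paper is to prove the theorem directly. The main point is an
exponential bound on $\Ex\,Z_n(u)Z_n(v)^{-1/2}$, valid whenever $v$ lies between
$0$ and $u$. It compares the likelihood at all points beyond $v$ with the
likelihood at the single point $v$. The tails of the posterior then follow from
H\"older's inequality, and no estimate of increments is needed. On bounded sets
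of $u$ we obtain convergence in total variation, which passes to the integrals
defining the estimator without any tightness argument. Apart from textbook
probability, the only result quoted is the geometric ergodicity of the chain,
which is also taken as known in \cite{CK}.

Several devices are borrowed. Replacing variables one at a time is Lindeberg's
method, and the comparison of dependent rare events with independent ones is
classical, see Serfling \cite{Se75} and Arratia, Goldstein and Gordon
\cite{AGG}. Discarding the neighbours in time of a rare event is also a step in
\cite{ChKl}. The Lyapunov function with a small weight is modelled on Hairer and
Mattingly \cite{HM}. Using one likelihood ratio against a whole set of
alternatives is in the spirit of the tests of Le Cam and Birg\'e, see Ghosal and
van der Vaart \cite{GV}. Cutting the posterior into unit intervals and bounding
its denominator separately follows \cite{IH81}.

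Section 2 contains the model, the theorem and its complete proof. Section 3
covers the one-sided threshold, and Section 4 comments on the method and on the
initial condition.

\section{Main result}

The observations $X^n=(X_0,\ldots,X_n)$ satisfy
\begin{equation}
\label{model}
X_{j+1}=g_\vartheta(X_j)+\varepsilon_{j+1},\qquad
g_\vartheta(y)=\rho_1y\,\1_{\{|y|<\vartheta\}}+\rho_2y\,\1_{\{|y|\geq\vartheta\}},
\end{equation}
where the $\varepsilon_j$ are i.i.d.\ with the ${\cal N}(0,\sigma^2)$ density
$\varphi$. The constants $\sigma>0$, $\rho_1$, $\rho_2$ are known, with
$|\rho_2|<1$ and $\rho=\rho_2-\rho_1\neq0$. The true threshold $\vartheta$ lies
in $\Theta=(\alpha,\beta)$, where $0\leq\alpha<\beta<\infty$. The initial value
$X_0$ is independent of the noise and has a density $f_0$. For a continuous
positive prior density $\pi$ on $\Theta$, the likelihood and the Bayesian
estimator are
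$$
L(\theta,X^n)=f_0(X_0)\prod_{j=0}^{n-1}\varphi\bigl(X_{j+1}-g_\theta(X_j)\bigr),
\qquad
\tilde\vartheta_n=\frac{\int_\Theta\theta\,\pi(\theta)L(\theta,X^n)\dd\theta}
{\int_\Theta\pi(\theta)L(\theta,X^n)\dd\theta}.
$$
We write $\Pb^x$, $\Ex^x$ for probability and expectation under the true value
$\vartheta$ given $X_0=x$, and put $\FF_j=\sigma(X_0,\ldots,X_j)$ and
$M=\max\varphi$. Unless stated otherwise, constants depend only on the model,
the prior and $\vartheta$.

We first recall the ergodic properties of \eqref{model}. Put $r=|\rho_2|$ and
$b=|\rho|\beta+\sigma$. If $|g(y)-\rho_2y|\leq|\rho|\beta$ for all $y$, as is the
case for each $g_\theta$, then
\begin{equation}
\label{drift}
\int|z|\,\varphi\bigl(z-g(y)\bigr)\dd z\leq|g(y)|+\sigma\leq r|y|+b .
\end{equation}
Harris' theorem (\cite{HM}, Theorems 1.2 and 3.2) states the following. Let a
Markov kernel $P$ satisfy $PV\leq rV+b$ with $V\geq0$ and $r<1$, and suppose that
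on each set $\{V\leq R\}$ the measures $P(y,\cdot)$ dominate a common nonzero
measure. Then $P$ has a unique invariant law $\mu$, $\mu(V)<\infty$, and there
are $C$ and $q\in(0,1)$ such that $|P^mh-\mu(h)|\leq Cq^m(1+V)\sup|h|$ for all
$m$ and all bounded measurable $h$.

By \eqref{drift} and the positivity of $\varphi$, this applies to \eqref{model}
with $V(y)=|y|$. The stationary density
$f(z)=f(\vartheta,z)=\int\varphi(z-g_\vartheta(y))\,\mu(\mathrm{d}y)$ is
continuous, positive and at most $M$. It is even, because $g_\vartheta$ is odd
and $\mu$ is unique. Taking $h=\varphi(z-g_\vartheta(\cdot))$, we see that the
$m$-step transition density satisfies
\begin{equation}
\label{erg}
\sup_z|f_m(y,z)-f(z)|\leq Cq^m(1+|y|),\qquad m\geq1 .
\end{equation}

The limit likelihood ratio is defined by
$$
Z(\pm u)=\exp\Bigl\{-\frac{\rho^2\vartheta^2}{2\sigma^2}N_\pm(u)
-\frac{\rho\vartheta}{\sigma^2}\sum_{l=1}^{N_\pm(u)}\varepsilon_l^\pm\Bigr\},
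\qquad u\geq0 .
$$
Here $N_+$, $N_-$ are Poisson processes of intensity
$\lambda=2f(\vartheta,\vartheta)$, the $\varepsilon_l^\pm$ are
${\cal N}(0,\sigma^2)$, and all these are independent. Let $G_y$ denote the
Gaussian law with mean $-\rho^2y^2/(2\sigma^2)$ and variance $\rho^2y^2/\sigma^2$.
Then $Z$ can be described as follows: take a Poisson process on $\RR$ of
intensity $\lambda$, give its points independent marks of law $G_\vartheta$, and
let $\ln Z(u)$ be the sum of the marks between $0$ and $u$. By the law of large
numbers, $\ln Z(u)/|u|$ tends a.s.\ to a negative constant as $|u|\to\infty$.
Hence we may define
$$
\tilde u=\frac{\int_\RR u\,Z(u)\dd u}{\int_\RR Z(u)\dd u}.
$$

\begin{theorem}[Chan and Kutoyants \cite{CK}]
\label{T1}
The estimator $\tilde\vartheta_n$ is consistent and
\begin{equation}
\label{law}
n(\tilde\vartheta_n-\vartheta)\Longrightarrow\tilde u .
\end{equation}
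Let $p>0$. If the process is stationary, or more generally if
$\Ex_\vartheta\ln^p(1+|X_0|)<\infty$, then
\begin{equation}
\label{mom}
\lim_{n\to\infty}\Ex_\vartheta\bigl|n(\tilde\vartheta_n-\vartheta)\bigr|^p
=\Ex_\vartheta|\tilde u|^p<\infty .
\end{equation}
\end{theorem}

The computations in \cite{CK} are made under the stationary law. That law has a
finite first moment, so it is covered for every $p$. Section 4 shows that
\eqref{mom} can fail if nothing is assumed about $X_0$.

\medskip\noindent
{\bf Proof.} For $u\in\UU_n=(n(\alpha-\vartheta),n(\beta-\vartheta))$ put
$$
Z_n(u)=\frac{L(\vartheta+u/n,X^n)}{L(\vartheta,X^n)},\qquad
\pi_n(u)=\frac{\pi(\vartheta+u/n)}{\pi(\vartheta)},
$$
with the factor $f_0(X_0)$ cancelled, and let both functions vanish outside
$\UU_n$. Then $\tilde u_n=n(\tilde\vartheta_n-\vartheta)$ is the mean of the
rescaled posterior
$$
\Pi_n(\mathrm{d}u)=D_n^{-1}\pi_n(u)Z_n(u)\dd u,\qquad
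D_n=\int\pi_n(u)Z_n(u)\dd u .
$$
Write $T_K(h)=\int_{-K}^Ku\,h(u)\dd u\big/\int_{-K}^Kh(u)\dd u$. We shall
establish two facts.
\begin{enumerate}
\item For every $K>0$ and every $x$ with $|x|\neq\vartheta$,
\begin{equation}
\label{local}
T_K(Z_n)\Longrightarrow T_K(Z)\quad\mbox{under }\Pb^x .
\end{equation}
\item There are $a>0$, $C$ and $n_0$ such that for all $x$ and all $n\geq n_0$,
\begin{equation}
\label{tail}
\Ex^x\int e^{a|u|}\,\Pi_n(\mathrm{d}u)\leq C(1+|x|).
\end{equation}
\end{enumerate}

Let us deduce the theorem from them. Put $t_n=T_K(\pi_nZ_n)$. Since $\pi_n\to1$
uniformly on $[-K,K]$, we have $t_n-T_K(Z_n)\to0$, and so
$t_n\Longrightarrow T_K(Z)$. Since $t_n$ is the mean of $\Pi_n$ conditioned on
$[-K,K]$, \eqref{tail} gives, for large $n$,
$$
\Ex^x|\tilde u_n-t_n|
=\Ex^x\Bigl|\int_{|u|>K}(u-t_n)\,\Pi_n(\mathrm{d}u)\Bigr|
\leq\frac2K\,\Ex^x\int u^2\,\Pi_n(\mathrm{d}u)\leq\frac{C(1+|x|)}{K}.
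$$
Also $T_K(Z)\to\tilde u$ a.s.\ as $K\to\infty$. Letting first $n$ and then $K$
tend to infinity, we get $\Ex^x\psi(\tilde u_n)\to\Ex_\vartheta\psi(\tilde u)$
for each bounded Lipschitz function $\psi$. Integration against $f_0(x)\dd x$
gives \eqref{law}, and hence consistency.

For the moments, put $W_n=\bigl(a|\tilde u_n|-\ln(1+|X_0|)\bigr)^+$. Jensen's
inequality and \eqref{tail} give $\Ex_\vartheta e^{W_n}\leq1+C$ for $n\geq n_0$.
As $a|\tilde u_n|\leq W_n+\ln(1+|X_0|)$, the variables $|\tilde u_n|^p$ are
uniformly integrable, and \eqref{mom} follows from \eqref{law}.

It remains to prove \eqref{local} and \eqref{tail}. Put
$U_j=n(|X_j|-\vartheta)$. Moving the threshold from $\vartheta$ to
$\vartheta+u/n$ changes the regime of $X_j$ only when $U_j$ is between $0$ and
$u$. Therefore
\begin{equation}
\label{lr}
\ln Z_n(u)=\sum_{j=0}^{n-1}\ell_j\,\1_{\{0\leq U_j<u\ \text{or}\ u\leq U_j<0\}},
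\qquad
\ell_j=-\frac{\rho^2X_j^2\pm2\rho X_j\varepsilon_{j+1}}{2\sigma^2},
\end{equation}
with the plus sign if $U_j\geq0$ and the minus sign otherwise. In both cases the
law of $\ell_j$ given $X_j$ is $G_{|X_j|}$. The set
$\{y:n\bigl||y|-\vartheta\bigr|\leq t\}$ has length at most $4t/n$, so
\begin{equation}
\label{rare}
\Pb^x\bigl(|U_j|\leq t\mid\FF_{j-1}\bigr)\leq4Mt/n,\qquad j\geq1,\ t>0 .
\end{equation}

\begin{lemma}
\label{L1}
The convergence \eqref{local} holds, even in total variation.
\end{lemma}

\noindent
{\bf Proof.} Constants in this proof may depend on $K$ and $x$. Take $n$ so large
that $[-K,K]\subset\UU_n$ and $|U_0|>K$. Let $\xi_j=(U_j,\ell_j)$ if
$|U_j|\leq K$, and let $\xi_j$ be a blank symbol $*$ otherwise. By \eqref{lr},
$T_K(Z_n)$ is a symmetric measurable function of the nonblank terms among
$\xi_1,\ldots,\xi_{n-1}$, and $T_K(Z)$ is the same function of the marked Poisson
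points in $[-K,K]$.

Each $\xi_j$ is a function of $(X_j,\varepsilon_{j+1})$. Define
$\xi_1',\ldots,\xi_{n-1}'$ by applying this function to i.i.d.\ pairs with
density $f\otimes\varphi$, independent of the observations. The number of
nonblank $\xi_j'$ is binomial, with $n-1$ trials and mean tending to
$4Kf(\vartheta,\vartheta)=2K\lambda$. Given this number, the nonblank terms are
i.i.d.: the position $u\in[-K,K]$ has density proportional to
$f(\vartheta+u/n)$, and the mark has conditional law $G_{\vartheta+u/n}$. The
binomial probabilities converge to Poisson ones, and the density of a term
converges pointwise to that of a uniform position with an independent mark of law
$G_\vartheta$. By Scheff\'e's lemma, the collection of nonblank $\xi'_j$
converges in total variation to the marked Poisson process on $[-K,K]$.

It is therefore enough to show that, for every $m\geq1$ and every measurable $F$
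with $|F|\leq1$,
\begin{equation}
\label{swap}
\bigl|\Ex^xF(\xi_1,\ldots,\xi_{n-1})-\Ex^xF(\xi'_1,\ldots,\xi'_{n-1})\bigr|
\leq C\Bigl(\frac mn+q^m\Bigr).
\end{equation}
Replace $\xi_k$ by $\xi_k'$ one at a time, starting from the last. The difference
in \eqref{swap} becomes the sum over $k$ of
$$
d_k=\Ex^xH(S,\xi_k)-\Ex^xH(S,\xi_k'),
$$
where $S=(\xi_1,\ldots,\xi_{k-1})$ and
$$
H(s,z)=\Ex^x\bigl[F(s,z,\xi'_{k+1},\ldots,\xi'_{n-1})
-F(s,*,\xi'_{k+1},\ldots,\xi'_{n-1})\bigr].
$$
We have $|H|\leq2$ and $H(s,*)=0$. Hence $|d_k|\leq C/n$ by \eqref{rare} and the
bound $f\leq M$. We use this for $k\leq m$.

For $k>m$, let $S^*$ be $S$ with its last $m$ entries made blank. Substituting
$S^*$ for $S$ alters $H(S,\xi_k)$ only if $\xi_k$ and one of these entries are
both nonblank. By \eqref{rare}, used twice, this has probability at most
$m(4MK/n)^2$. The same bound holds with $\xi'_k$, by independence. Now $S^*$ is
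$\FF_{k-m}$-measurable, and given $\FF_{k-m}$ the pair $(X_k,\varepsilon_{k+1})$
has density $f_m(X_{k-m},\cdot)\otimes\varphi$. Only values of $X_k$ in a set of
length $4K/n$ contribute to $H$, so \eqref{erg} yields
$$
\bigl|\Ex^xH(S^*,\xi_k)-\Ex^xH(S^*,\xi'_k)\bigr|
\leq\frac{8K}{n}\,Cq^m\,\Ex^x(1+|X_{k-m}|).
$$
By \eqref{drift}, $\Ex^x|X_j|\leq|x|+b/(1-r)$ for all $j$. Thus
$|d_k|\leq C(m/n^2+q^m/n)$ for $k>m$, and summation gives \eqref{swap}.
\hfill$\Box$

\medskip
The estimate \eqref{tail} will come from the next inequality. For $u=v$ it is a
bound on $\Ex^xZ_n^{1/2}(v)$.

\begin{lemma}
\label{L2}
There is $c>0$ such that for all $x$, all $n\geq1$, all $u\in\UU_n$ and all $v$
in the closed interval with endpoints $0$ and $u$,
$$
\Ex^x\bigl[Z_n(u)\,Z_n(v)^{-1/2}\bigr]\leq2(1+|x|)\,e^{-c|v|}.
$$
\end{lemma}

\noindent
{\bf Proof.} Put $\theta=\vartheta+u/n$, $\theta'=\vartheta+v/n$,
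$\delta=|v|/n\leq\beta$ and
$$
B=\{y:\min(\vartheta,\theta')\leq|y|<\max(\vartheta,\theta')\}.
$$
The expectation equals
$\int\prod_{j=0}^{n-1}\kappa(x_j,x_{j+1})\dd x_1\cdots\mathrm{d}x_n$, where
$x_0=x$ and
$$
\kappa(y,z)=\varphi\bigl(z-g_\theta(y)\bigr)
\left[\frac{\varphi(z-g_\vartheta(y))}{\varphi(z-g_{\theta'}(y))}\right]^{1/2}.
$$
Off $B$ we have $g_{\theta'}=g_\vartheta$. On $B$ we have $g_{\theta'}=g_\theta$,
because $\theta'$ is between $\vartheta$ and $\theta$, and so
$\kappa(y,z)=[\varphi(z-\rho_1y)\varphi(z-\rho_2y)]^{1/2}$ there. Completing the
square, we find $\kappa(y,z)=w(y)\varphi(z-g(y))$, where $w=1$ and $g=g_\theta$
off $B$, while
$$
w(y)=e^{-\rho^2y^2/(8\sigma^2)},\qquad g(y)=\tfrac12(\rho_1+\rho_2)y,
\qquad y\in B .
$$
This $g$ satisfies \eqref{drift}. Integrating out $x_n$ and dropping the factor
$w(x_0)\leq1$, we bound the expectation by $Q^{n-1}1(x)$, where
$$
Qh(y)=\int h(z)\,w(z)\,\varphi\bigl(z-g(y)\bigr)\dd z .
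$$

Let $R=2(b+1)/(1-r)$. The set $B$ contains an interval of length $\delta/2$
inside $[\vartheta/2,\beta]$. Integrating $(1-w(z))\varphi(z-g(y))$ over this
interval gives
\begin{equation}
\label{loss}
Q1(y)\leq1-\eta\delta\,\1_{\{|y|\leq R\}},\qquad
\eta=\tfrac12\bigl(1-e^{-\rho^2\vartheta^2/(32\sigma^2)}\bigr)\varphi(\beta+R+b)>0 .
\end{equation}
Choose $A=\max\{(b+1)/\eta,\ 2\beta/(1-r)\}$. Then, for all $y$,
$$
b+1\leq A\eta\,\1_{\{|y|\leq R\}}+\frac{1-r}2\,|y|,\qquad
\frac\delta A\leq\frac{1-r}2 .
$$
For $h(y)=A+\delta|y|$, these two inequalities together with \eqref{drift} and
\eqref{loss} give
\begin{align*}
Qh(y)&\leq A-A\eta\delta\,\1_{\{|y|\leq R\}}+\delta(r|y|+b)\\
&\leq A-\delta+\frac{1+r}2\,\delta|y|\leq\Bigl(1-\frac\delta A\Bigr)h(y).
\end{align*}
Since $1\leq h/A$ and $\delta/A\leq1/2$, iteration yields
$$
Q^{n-1}1(x)\leq\Bigl(1-\frac\delta A\Bigr)^{n-1}\frac{h(x)}A
\leq2(1+|x|)\,e^{-n\delta/A}.
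$$
This is the assertion with $c=1/A$. \hfill$\Box$

\begin{lemma}
\label{L3}
The estimate \eqref{tail} holds with $a=c/4$.
\end{lemma}

\noindent
{\bf Proof.} Choose $n_0$ so that $\pi_n\geq1/2$ on $[-1,1]$ for $n\geq n_0$, and
put $\tau=\min(1,|U_1|,\ldots,|U_{n-1}|)$. By \eqref{lr}, $Z_n=1$ on $(-\tau,0)$
if $U_0\geq0$, and on $(0,\tau)$ if $U_0<0$. Thus $D_n\geq\tau/2$. By
\eqref{rare}, $\Pb^x(\tau<t)\leq4Mt$ for $0<t\leq1$, and therefore
$$
\Ex^xD_n^{-1/2}\leq\sqrt2\,\Bigl(1+\int_1^\infty\Pb^x(\tau<s^{-2})\dd s\Bigr)
\leq\sqrt2\,(1+4M).
$$

Let $k\geq0$ be an integer in $\UU_n$ and put
$I_k=\int_k^{k+1}\pi_n(u)Z_n(u)\dd u$. Since $\pi$ is integrable and bounded near
$\vartheta$, the prior mass of $[\vartheta-t,\vartheta+t]$ is at most $Ct$ for
all $t>0$. Hence $\int_k^{k+1}\pi_n(u)\dd u\leq C(k+1)$. The probability
$\Pi_n([k,k+1])=I_k/D_n$ does not exceed its fourth root, so H\"older's
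inequality gives
\begin{align*}
\Ex^x\Pi_n([k,k+1])
&\leq\Bigl(\Ex^x\bigl[I_kZ_n(k)^{-1/2}\bigr]\Bigr)^{1/4}
\Bigl(\Ex^xZ_n(k)^{1/2}\Bigr)^{1/4}\Bigl(\Ex^xD_n^{-1/2}\Bigr)^{1/2}\\
&\leq C(1+|x|)^{1/2}(k+1)^{1/4}e^{-ck/2}.
\end{align*}
Here Lemma \ref{L2} with $v=k$ was applied to each of the first two factors. The
same argument with $v=-k$ bounds $\Ex^x\Pi_n([-k-1,-k])$ when $-k\in\UU_n$. These
intervals cover $\UU_n$. Multiplying by $e^{c(k+1)/4}$ and summing over $k$, we
obtain \eqref{tail}. This proves the lemma and completes the proof of Theorem
\ref{T1}. \hfill$\Box$

\section{One-sided threshold}

As in \cite{CK}, the result carries over to the more common model in which
$$
g_\vartheta(y)=\rho_1y\,\1_{\{y<\vartheta\}}+\rho_2y\,\1_{\{y\geq\vartheta\}}.
$$
Assume that $\rho_1\neq\rho_2$, that $r=\max(|\rho_1|,|\rho_2|)<1$, that
$\Theta=(\alpha,\beta)$ is any bounded interval, and that $\vartheta\neq0$. All
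the functions $g$ that occur satisfy $|g(y)|\leq r|y|$, so \eqref{drift} holds
with $b=\sigma$, and \eqref{erg} follows. The relations \eqref{lr} and
\eqref{rare} hold with $U_j=n(X_j-\vartheta)$.

In Lemma \ref{L1} the condition $|U_j|\leq K$ now describes one interval of
values of $X_j$ instead of two. The intensity becomes
$\lambda=f(\vartheta,\vartheta)$, and symmetry of $f$ is not needed.

In Lemma \ref{L2}, $B$ is the interval between $\vartheta$ and $\theta'$, and
$\delta\leq\beta-\alpha$. It contains an interval of length
$\min(\delta,|\vartheta|/2)$ on which $|\vartheta|/2\leq|z|\leq3|\vartheta|/2$.
This length is at least a constant times $\delta$, so \eqref{loss} holds with
another $\eta>0$. In the definition of $A$ we replace $\beta$ by $\beta-\alpha$.
The rest of the proof is unchanged, and Theorem \ref{T1} holds with
$\lambda=f(\vartheta,\vartheta)$.

\section{Discussion}

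The proof is shorter than the earlier ones for two reasons. First, in
\cite{CK,ChK12} the decay of $\Ex Z_n^{1/2}(u)$ is derived from concentration of
the number of visits to the band between $\vartheta$ and $\vartheta+u/n$, and
this calls for high moments of dependent sums. Lemma \ref{L2} uses only that one
step from a fixed compact set hits the band with probability at least
proportional to its width. Mixing plays no part in it.

Second, a bound on $\Ex Z_n^{1/2}(u)$ for each $u$ does not by itself control
integrals of $Z_n$, and neither does convergence of finite dimensional
distributions. The theory of \cite{IH81} closes both gaps by estimating
increments and discretizing the integrals. The inequality of Lemma \ref{L2} is
linear in $Z_n(u)$ and can simply be integrated in $u$, while the argument of
Lemma \ref{L1} applies to any measurable function of the marked points.

The estimates are also sharper than the theorem requires. The decay of
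$\Ex^xZ_n^{1/2}(u)$ is exponential, whereas the bound in \cite{CK} is polynomial.
Moreover, \eqref{tail} gives
$$
\Pb^x\bigl(n|\tilde\vartheta_n-\vartheta|>t\bigr)\leq C(1+|x|)\,e^{-at},
\qquad t>0,\ n\geq n_0 .
$$
By the Borel--Cantelli lemma, $\tilde\vartheta_n-\vartheta=O(n^{-1}\ln n)$ almost
surely.

Finally, the condition on $X_0$ in Theorem \ref{T1} cannot be removed. In the
model \eqref{model}, suppose that $r=|\rho_2|>0$ and that $\vartheta$ is not the
prior mean. If $n$ is large, $|X_0|\geq(2/r)^n$ and
$\max_{j\leq n}|\varepsilon_j|\leq n$, then induction gives
$|X_j|\geq r^j|X_0|-n/(1-r)>\beta$ for all $j\leq n$. The likelihood is then
constant on $\Theta$, and $\tilde\vartheta_n$ is the prior mean. Hence, for some
$c_p>0$ and all large $n$,
$$
\Ex_\vartheta\bigl|n(\tilde\vartheta_n-\vartheta)\bigr|^p
\geq c_p\,n^p\,\Pb_\vartheta\bigl(\ln|X_0|\geq n\ln(2/r)\bigr).
$$
In this case \eqref{mom} holds for all $p$ if and only if $\ln(1+|X_0|)$ has
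finite moments of all orders.

\end{document}
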